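# A Short Proof of the Sample Complexity of Multi-task Pure Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Huang and Sun (2023) analyzed best arm identification in $M$ linear bandits whose parameters share an unknown $k$-dimensional subspace of $\mathbb R^d$. Their bound is the cost of $M$ problems of dimension $k$, plus one shared cost for learning the subspace. We give a short proof that uses only scalar concentration inequalities. The main step treats the value of an experimental design as a dual norm, so that one orthogonal projection compares the estimated subspace with the true one. The published bound overlooks a rounding cost of order $Md$. We prove the bound for the original algorithm with this necessary correction. After a change of sampling schedule, the same proof gives the bound with no correction, a smaller shared cost and one assumption fewer. We also give a short proof for the contextual problem.

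## 1 Introduction

When many bandit tasks share a low-dimensional representation, a learner should have to pay for the ambient dimension only once. Du, Huang and Sun (2023), henceforth DHS, made this precise for pure exploration. Their algorithm DouExpDes alternates between estimating the shared subspace and eliminating arms inside the estimate. Their main result, Theorem 4.1, bounds its sample complexity by the instance-dependent cost of the low-dimensional tasks plus a term independent of the number of tasks.

Their proof has ten lemmas, besides auxiliary tools, and two long calculations. The first controls the subspace through truncated matrix Bernstein inequalities and the Davis–Kahan theorem. The second compares the designs in the estimated and true subspaces by expanding a perturbed matrix inverse. We need neither calculation.

Our contributions are the following.

- We prove the best arm identification theorem with four short lemmas (Appendix B). No result of DHS is used.
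- We account for two terms that the original proof drops. One is an unavoidable cost of the original schedule. With a randomized schedule both disappear, the factor $k^4$ in the shared cost becomes $k^2$, and the eigenvalue assumption on the optimal design is unnecessary.
- We reuse the first lemma to prove the contextual result (Appendix C). The main proof does not depend on this part.

## 2 Related Work

**Representation Learning.** The algorithms and the two-stage plan of the analysis are due to DHS. Their moment estimator is related to that of Tripuraneni et al. (2021). Mukherjee et al. (2023, 2025) treat bilinear and fixed-budget versions of the problem. Jedra et al. (2024) reduce low-rank bandits to misspecified linear bandits through subspace recovery. We know of no earlier simplification of the DHS proof. Our subspace lemma combines the textbook net argument (Vershynin, 2018) with a folklore use of best low-rank approximation.

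**Pure Exploration in (Contextual) Linear Bandits.** The design-based approach comes from Soare et al. (2014), and the elimination argument from Fiez et al. (2019). We bound the bias of least squares through the $\ell_1$ norm of its weights, as Lattimore et al. (2020) do. The contextual exploration rule and its monotonicity argument come from Zanette et al. (2021). The dual formula for a design variance is classical (Pukelsheim, 2006). What we add is its use, together with a mixture of two designs, to pass between the two subspaces.

## 3 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A^+$ for the pseudoinverse. For $A\succeq0$, put $\|f\|_{A^{-1}}=\sup\{f^\top z:z^\top Az\le1\}$. This equals $(f^\top A^+f)^{1/2}$ on the range of $A$ and is infinite elsewhere. The symbol $\lesssim$ hides absolute constants.

**Best Arm Identification.** A known set $\mathcal X$ of $n\ge2$ arms spans $\mathbb R^d$, and $\|x\|\le L_x$ for every arm. Task $m\in[M]$ has parameter $\theta_m=Bw_m$, where the unknown $B\in\mathbb R^{d\times k}$ has orthonormal columns and $\|w_m\|\le L_w$. Sampling $x$ in task $m$ returns $x^\top\theta_m$ plus independent, centered, 1-sub-Gaussian noise of variance one.

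Each task has a unique best arm $x_m^*$. The gaps are $\Delta_m(x)=(x_m^*-x)^\top\theta_m$, and $\Delta_{\min}$ is the smallest positive gap over all tasks. The goal is to find every $x_m^*$ with probability at least $1-\delta$, where $\delta\le1/2$.

A *design* $\lambda$ is a distribution on $\mathcal X$. For $U\in\mathbb R^{d\times k}$, let
$$A(\lambda,U)=\sum_x\lambda(x)U^\top xx^\top U,\qquad \|v\|_\lambda^2=\sum_x\lambda(x)(x^\top v)^2 .$$
Substituting $v=Uz$ in the definition of the dual norm gives
$$\|U^\top y\|_{A(\lambda,U)^{-1}}=\sup\{y^\top v:\ v\in\operatorname{range}(U),\ \|v\|_\lambda\le1\}.\tag{1}$$
The complexity parameters are
$$\rho^E=\min_\lambda\Big\|\Big(\sum_x\lambda(x)xx^\top\Big)^{-1}\Big\|,\qquad
\rho_m^*=\min_\lambda\max_{x\ne x_m^*}\frac{\|B^\top(x_m^*-x)\|^2_{A(\lambda,B)^{-1}}}{\Delta_m(x)^2},\qquad H=\sum_m\rho_m^*.$$
Let $\lambda^E$ and $\lambda_m^*$ be the minimizers. DHS make two assumptions.

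**Assumption 3.1 (Diverse Tasks).** For an absolute constant $c_0>0$, we have $\frac1M\sum_mw_mw_m^\top\succeq\frac{c_0}{k}I$.

**Assumption 3.2 (Design Eigenvalue).** There is $\omega>0$ with $A(\lambda_m^*,B)\succeq\omega I$ for every $m$.

As in DHS, $L_x$ and $L_w$ are constants. The notation $\tilde O$ hides dependence on them, and polylogarithmic factors in parameters other than $\delta$. Our proof nevertheless tracks both constants. We put $L=L_xL_w$ and assume $L\ge1$, enlarging $L_w$ if necessary.

## 4 Best Arm Identification with a Shared Representation

### 4.1 Algorithm DouExpDes

Set $\zeta=1/10$ and
$$\delta_t=\frac{\delta}{2t^2},\qquad \ell_t=\log\frac{4n^2M}{\delta_t},\qquad s_t=d+\log\frac2{\delta_t}.$$
Round $\lambda^E$ to a batch $\bar x_1,\dots,\bar x_p$ (Appendix A), and let $V=\sum_i\bar x_i\bar x_i^\top$. Initially all arms are active in all tasks. Phase $t=1,2,\dots$ has three steps.

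1. **Recover the subspace.** Take a list of tasks $m_1,\dots,m_{Q_t}$. For each $j$, sample the batch in task $m_j$ and form the least-squares estimate $\tilde\theta_j\in\mathbb R^d$. Let $\hat B$ consist of the top $k$ left singular vectors of
$$Z=\frac1{Q_t}\sum_j\big(\tilde\theta_j\tilde\theta_j^\top-V^{-1}\big).$$

2. **Estimate the rewards.** For each task $m$, find a design on $\mathcal X$ attaining
$$g_{t,m}=\min_\lambda\max_{x,x'\text{ active}}\|\hat B^\top(x-x')\|^2_{A(\lambda,\hat B)^{-1}}.$$
Round it to
$$N_{t,m}=\big\lceil\max\{32(1+\zeta)4^tg_{t,m}\ell_t,\ 180k/\zeta^2\}\big\rceil$$
arms and sample them. Compute the least-squares estimate $\hat w_m$ with features $\hat B^\top x$, and put $\hat\theta_m=\hat B\hat w_m$.

3. **Eliminate.** In task $m$, remove $x$ if $(x'-x)^\top\hat\theta_m>2^{-t}$ for some active $x'$. Stop when each task has one active arm.

A *schedule* specifies $p$ and the task lists. We treat two schedules together.

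**Original schedule.** This is the choice of DHS. Here $p=180d/\zeta^2$ and each task is listed $T_t$ times, so that $Q_t=MT_t$, where
$$T_t=\Big\lceil\frac{c_1(1+\zeta)^3(\rho^E)^2k^4L^4}{M}\max\Big\{4^t,\frac{L_x^4}{\omega^2}\Big\}\Lambda_t\Big\rceil .$$
Their polylogarithmic factor $\Lambda_t$ is at least $\log(2/\delta_t)$ and has degree four in $\log(1/\delta)$.

**Randomized schedule.** The listed tasks are independent and uniform on $[M]$, and
$$p=\big\lceil180d/\zeta^2+\rho^E/L_w^2\big\rceil,\qquad Q_t=\big\lceil c_1\,p\,k^2L^2L_w^4\,4^ts_t\big\rceil .$$

In both schedules $c_1$ is a sufficiently large absolute constant.

### 4.2 Theoretical Performance of DouExpDes

The bound stated by DHS is $\tilde O(\mathcal B)$, where
$$\mathcal B=H\log\frac1\delta+(\rho^E)^2dk^4L_x^2L_w^2D\log^4\frac1\delta,\qquad D=\max\Big\{\frac1{\Delta_{\min}^2},\frac{L_x^4}{\omega^2}\Big\}.$$

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, DouExpDes identifies every best arm within the following number of samples.*

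*(a) With the randomized schedule, it uses $\tilde O(\mathcal B)$ samples. More precisely, even without Assumption 3.2, it is correct and uses*
$$\tilde O\Big(H\log\frac1\delta+\frac{(\rho^E)^2dk^2L_x^2L_w^2}{\Delta_{\min}^2}\log\frac1\delta\Big).$$

*(b) With the original schedule, it uses $\tilde O(\mathcal B+Md)$ samples if $\omega\gtrsim1/(dk^3)$. For arbitrary $\omega$, add $\tilde O\big(\frac{M}{\omega dk^2}\log\frac1\delta\big)$.*

*Moreover, $H\le4Mk/\Delta_{\min}^2$.*

**Remark 1.** DHS take $\omega$ to be constant in their proof and of order $1/k$ in their discussion. The first case of (b) covers both.

The term $Md$ in (b) cannot be removed. Since $T_1\ge1$, the original schedule always takes at least $Mp\ge Md$ samples; the count in DHS ignores this ceiling. For example, let $\mathcal X=\{e_1,\dots,e_d\}$, $k=1$, $\theta_m=e_1$ and $M=d^3$, with $\delta$ fixed. Then $\rho_m^*=\omega=D=1$ and $\rho^E=d$. Thus $\mathcal B=O(d^3)$, but the first phase takes at least $d^4$ samples. For the values of $\omega$ that DHS consider, part (b) therefore gives their bound for their schedule whenever that bound is true. Part (a) attains it in all cases.

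The last step of the original proof also discards a term of order $ML_x^4/(\omega^2k\Delta_{\min})$. This term is not controlled by $H$: adding the arm $(1-\Delta)e_1$ to the example leaves $H=M$ for arbitrarily small $\Delta>0$. It does not arise in our proof.

**Technical Novelty.** By (1), bounding a design value in the estimated subspace amounts to proving $|y^\top v|\le C\|v\|_\mu$ there, for some design $\mu$. We project $v$ onto the true subspace, where such an inequality holds by the definition of $\rho_m^*$. No matrix inverse is perturbed, and no invertibility lemma is needed. The subspace error enters the resulting bound squared, which is why no term in $M/\Delta_{\min}$ appears.

## 5 Best Policy Identification with a Shared Representation

In the contextual problem, each round presents an independent context $s$ from an unknown distribution $\mathcal D$. Action $a$, from a finite set $\mathcal A$, has mean reward $\phi(s,a)^\top\theta_m$, where $\phi$ is known and $\|\phi\|\le L_\phi$. The noise is independent, centered and 1-sub-Gaussian. A policy is *$\varepsilon$-optimal* if its expected reward is within $\varepsilon\in(0,1]$ of the best possible.

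Write $C_a=\mathbb E_s[\phi(s,a)\phi(s,a)^\top]$. Following DHS, we keep Assumption 3.1 and assume that $\sum_a\lambda(a)C_a\succeq\nu I$ for some distribution $\lambda$ and some $\nu>0$.

### 5.1 Algorithm C-DouExpDes

Fix a regularizer $\gamma\ge1$. Let $\Lambda$ be a sufficiently large polylogarithmic factor in all parameters, including $M$. Put
$$p=\lceil\Lambda/\nu^2\rceil,\qquad Q=\lceil\Lambda k^4/(\nu\varepsilon)^2\rceil,\qquad N=\lceil\Lambda(k^2+\gamma k)/\varepsilon^2\rceil .$$
These are the budgets of DHS, up to constants and logarithms.

1. Observe $p$ contexts and form the empirical versions $\hat C_a$ of the $C_a$. Maximize the least eigenvalue of $\sum_a\lambda(a)\hat C_a$, and round the maximizer to actions $\bar a_1,\dots,\bar a_p$.
2. Draw $Q$ independent uniform tasks. In the $j$th, play the batch twice to obtain least-squares estimates $\tilde\theta_j$ and $\tilde\theta_j'$. Let $\hat B$ consist of the top $k$ left singular vectors of $Q^{-1}\sum_j\tilde\theta_j\tilde\theta_j'^\top$.
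3. Put $f=\hat B^\top\phi$. In each task, start from $G_0=\gamma I$. For $t\le N$, play the action maximizing $\|f(s_t,a)\|_{G_{t-1}^{-1}}$, with feature $f_t$ and reward $r_t$, and set $G_t=G_{t-1}+f_tf_t^\top$. Return the greedy policy for $\hat B\hat w$, where $\hat w=G_N^{-1}\sum_tf_tr_t$.

### 5.2 Theoretical Performance of C-DouExpDes

Here $L_\phi$ is also a constant, and $\tilde O$ hides all logarithms.

**Theorem 5.1.** *With probability at least $1-\delta$, all $M$ returned policies are $\varepsilon$-optimal. The number of samples is*
$$\tilde O\Big(\frac{M(k^2+\gamma kL_w^2)}{\varepsilon^2}+\frac{k^4L_\phi^8L_w^4}{\nu^4\varepsilon^2}\Big).$$

**Remark 2.** This is the bound in Theorem 5.1 of DHS. In step 2 they list each task $\lceil Q/M\rceil$ times. Our proof covers that choice too, and the ceiling then adds $\tilde O(M/\nu^2)$ samples.

## 6 Conclusion and Future Work

Scalar concentration and one projection suffice to analyze multi-task best arm identification. The same argument shows that, with a suitable schedule, the conditioning of the optimal low-dimensional design plays no role. We have not tried to optimize the shared cost, and we leave open its sharp dependence on $d$, $k$ and the arm set.

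# Appendix

## A Rounding Procedure

Both algorithms call the rounding routine that DHS use (Allen-Zhu et al., 2017; Fiez et al., 2019). Its inputs are an optimal design on positive semidefinite $r\times r$ matrices, with mean $A$, and an integer $N\ge180r/\zeta^2$. It selects $N$ of the matrices, with repetition. Their sum $G$ satisfies
$$\|G^{-1}\|\le\frac{1+\zeta}N\|A^{-1}\|\qquad\text{or}\qquad\max_{y\in\mathcal Y}\|y\|_{G^{-1}}^2\le\frac{1+\zeta}N\max_{y\in\mathcal Y}\|y\|_{A^{-1}}^2,$$
according to the criterion being optimized. Here $\mathcal Y$ is the given set of directions.

## B Proofs for Algorithm DouExpDes

The standard facts (T1)–(T4) are stated in Appendix D. Let $P=BB^\top$, $\hat P=\hat B\hat B^\top$ and $\Sigma=\frac1M\sum_m\theta_m\theta_m^\top$. Define
$$\alpha=\|(I-\hat P)P\|=\|(I-P)\hat P\|,\qquad \kappa=\min_\lambda\|A(\lambda,B)^{-1}\|,\qquad\beta=2L_x\sqrt\kappa\,\alpha .$$
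The two expressions for $\alpha$ agree because both have square $1-\sigma_{\min}(\hat B^\top B)^2$. Testing $\lambda^E$ gives $\kappa\le\rho^E$. Under Assumption 3.2, testing $\lambda_m^*$ gives $\kappa\le1/\omega$. Taking traces gives
$$L_x^2\kappa\ge1,\qquad L_x^2\rho^E\ge d,\qquad L_w^2\ge c_0.\tag{2}$$

### B.1 Recovery of the Feature Extractor

**Lemma B.1.** *Let $Z$ be the average of independent random $d\times d$ matrices $Y_1,\dots,Y_Q$, with $\mathbb EZ=\Sigma$. Suppose that $\|u^\top(Y_j-\mathbb EY_j)v\|_{\psi_1}\le K$ for all $j$ and all unit vectors $u,v$. Let $\hat B$ consist of the top $k$ left singular vectors of $Z$. If $Q\ge s:=d+\log(1/\delta')$, then $\alpha\lesssim kK\sqrt{s/Q}$ with probability at least $1-\delta'$.*

*Proof.* Apply Bernstein's inequality (T2) to $u^\top(Z-\Sigma)v$ for every pair $u,v$ in the net (T3). This gives $\|Z-\Sigma\|\lesssim K\sqrt{s/Q}$, except with probability $2\cdot81^de^{-6s}\le\delta'$.

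The matrix $\hat PZ$ is a best rank-$k$ approximation of $Z$, and $\Sigma$ has rank $k$. Hence $\|(I-\hat P)Z\|\le\|Z-\Sigma\|$, and so $\|(I-\hat P)\Sigma\|\le2\|Z-\Sigma\|$. Multiply on the right by $\Sigma^+$. By Assumption 3.1, $\Sigma\Sigma^+=P$ and $\|\Sigma^+\|\le k/c_0$. ∎

Put $R=1$ for the randomized schedule and $R=1/(\omega dk^2)$ for the original one.

**Lemma B.2.** *In phase $t$, with probability at least $1-\delta_t/2$,*
$$\alpha\le\frac{2^{-t}}{10L\sqrt k},\qquad\beta\le\frac12,\qquad4^t\beta^2\lesssim R.\tag{3}$$

*Proof.* We have $\tilde\theta_j=\theta_{m_j}+\xi_j$, where $\xi_j=V^{-1}\sum_i\bar x_i\eta_{j,i}$ and the $\eta_{j,i}$ are the noises. Given $m_j$, the vector $\xi_j$ is centered with covariance $V^{-1}$. It is $\sigma$-sub-Gaussian in every unit direction, where $\sigma^2=(1+\zeta)\rho^E/p\ge\|V^{-1}\|$.

Take $Y_j=\tilde\theta_j\tilde\theta_j^\top-V^{-1}$. Then $\mathbb EZ=\Sigma$ under either schedule. Dropping indices,
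$$Y-\mathbb EY=(\theta\theta^\top-\mathbb E\theta\theta^\top)+\theta\xi^\top+\xi\theta^\top+(\xi\xi^\top-V^{-1}).$$
By (T1) we may take $K\lesssim L_w^2+L_w\sigma+\sigma^2$. The term $L_w^2$ is absent when the task list is deterministic. By (2), both schedules have $Q_t\ge s_t$, so Lemma B.1 applies with $\delta'=\delta_t/2$.

*Randomized schedule.* Here $\sigma\lesssim L_w$, so $K\lesssim L_w^2$ and
$$\alpha\lesssim\frac{2^{-t}}{L\sqrt{c_1p}}.$$
Since $p\ge k$ and $L_x^2\kappa\le L_x^2\rho^E\le L^2p$, this gives (3) for large $c_1$.

*Original schedule.* Here $\sigma^2\le\rho^E/d$, and $L_w\le L\sqrt{\rho^E/d}$ by (2). Thus $K\lesssim L\rho^E/d$. Since $s_t\le2d\Lambda_t$,
$$\alpha\lesssim\frac{\min\{2^{-t},\ \omega/L_x^2\}}{Lk\sqrt{c_1d}}.$$
Now (3) follows for large $c_1$ from $\kappa\le1/\omega$, $\omega\le L_x^2$ and $L_w^2\ge c_0$. ∎

### B.2 Elimination in the Estimated Subspace

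**Lemma B.3.** *Condition on the history before step 2 of phase $t$, and suppose that (3) holds. With probability at least $1-\delta_t/2$, we have $|y^\top(\hat\theta_m-\theta_m)|\le2^{-t}$ for every task $m$ and every difference $y$ of its active arms.*

*Proof.* Fix $m$ and $y$, and write $g=g_{t,m}$ and $N=N_{t,m}$. The vectors $\hat B^\top x$ span $\mathbb R^k$, so $g\le4k$ by (T4).

Let $z_j$ be the sampled arms, with rewards $r_j$ and noises $\eta_j$, and let $G=\sum_j\hat B^\top z_jz_j^\top\hat B$. Then $y^\top\hat\theta_m=\sum_ja_jr_j$, where $a_j=y^\top\hat BG^+\hat B^\top z_j$. The rounding guarantee puts $\hat B^\top y$ in the range of $G$ and gives
$$\|a\|^2=\|\hat B^\top y\|_{G^{-1}}^2\le(1+\zeta)g/N .$$
In particular, $h=\sum_ja_jz_j-y$ satisfies $\hat B^\top h=0$. Therefore
$$y^\top(\hat\theta_m-\theta_m)=h^\top(I-\hat P)\theta_m+\sum_ja_j\eta_j .$$

Since $\|a\|_1\le\sqrt N\|a\|\le3\sqrt k$, we have $\|h\|\le5L_x\sqrt k$. So the first term has absolute value at most $5L\sqrt k\,\alpha\le2^{-t-1}$.

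Since $\|a\|^2\le4^{-t}/(32\ell_t)$, (T1) shows that the second term exceeds $2^{-t-1}$ in absolute value with probability at most $2e^{-\ell_t}=\delta_t/(2n^2M)$. Take a union bound over $m$ and $y$. ∎

The next lemma is deterministic, and it is the main step.

**Lemma B.4.** *Every task satisfies $k\le10L^2\rho_m^*$. If $\beta\le1/2$ and all active arms of task $m$ have gap at most $\Gamma$, then*
$$g_{t,m}\le64\,\Gamma^2\rho_m^*+32\,\beta^2 .$$

*Proof.* Let $\mu$ be the average of $\lambda_m^*$ and a design attaining $\kappa$. By (1), every $u\in\operatorname{range}(B)$ and every arm $x$ satisfy
$$|(x_m^*-x)^\top u|\le\sqrt{2\rho_m^*}\,\Delta_m(x)\|u\|_\mu,\qquad\|u\|\le\sqrt{2\kappa}\,\|u\|_\mu.\tag{4}$$

Take $v\in\operatorname{range}(\hat B)$ and put $u=Pv$. Then $\|v-u\|\le\alpha\|v\|$. As $\alpha\le\beta/2\le1/4$, we also have $\|v\|\le\sqrt2\|u\|$. Thus every arm satisfies
$$|x^\top(v-u)|\le\sqrt2L_x\alpha\|u\|\le\beta\|u\|_\mu .$$
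It follows that $\|v-u\|_\mu\le\frac12\|u\|_\mu$, and hence $\|u\|_\mu\le2\|v\|_\mu$. For active $x,x'$, inequality (4) now gives
$$|(x-x')^\top v|\le\big(2\Gamma\sqrt{2\rho_m^*}+2\beta\big)\|u\|_\mu\le\big(4\Gamma\sqrt{2\rho_m^*}+4\beta\big)\|v\|_\mu .$$
By (1), $g_{t,m}\le(4\Gamma\sqrt{2\rho_m^*}+4\beta)^2$, which proves the second claim.

For the first claim, put $f_x=A(\mu,B)^{-1/2}B^\top x$ and draw $x\sim\mu$. Then $\mathbb Ef_xf_x^\top=I_k$, so $\|\mathbb Ef_x\|\le1$. Using (4) and $\Delta_m(x)\le2L$,
$$k-1\le\mathbb E\|f_x-\mathbb Ef_x\|^2\le\mathbb E\|f_x-f_{x_m^*}\|^2\le8L^2\rho_m^* .$$
Taking $u=\theta_m$ and $x\ne x_m^*$ in (4) gives $1\le2L^2\rho_m^*$. Add the two inequalities. ∎

### B.3 Proof of Theorem 4.1

Since $\sum_t\delta_t<\delta$, with probability at least $1-\delta$ the conclusions of Lemmas B.2 and B.3 hold in every phase that is run. We work on this event.

**Correctness.** If $x_m^*$ is active in phase $t$, Lemma B.3 gives $(x-x_m^*)^\top\hat\theta_m\le2^{-t}$ for every active $x$. So $x_m^*$ is never removed. An arm $x$ that survives phase $t$ has $(x_m^*-x)^\top\hat\theta_m\le2^{-t}$, and hence $\Delta_m(x)\le2^{1-t}$. The algorithm therefore returns the best arms by the first phase $\tau\ge1$ with $2^{1-\tau}<\Delta_{\min}$. This phase satisfies $4^\tau\le16\max\{1,\Delta_{\min}^{-2}\}$.

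**Sample complexity.** At the start of phase $t$, all active gaps are at most $\Gamma=4L2^{-t}$. For $t=1$ this holds because every gap is at most $2L$. Lemma B.4 and (3) give
$$N_{t,m}\lesssim k+4^tg_{t,m}\ell_t\lesssim(L^2\rho_m^*+R)\,\ell_t .$$
So the total number of samples is at most an absolute constant times
$$\tau\ell_\tau(L^2H+MR)+\sum_{t\le\tau}pQ_t .$$
If $R\lesssim k$, then $MR\lesssim L^2H$ by Lemma B.4. This covers the randomized schedule, and the original one when $\omega\gtrsim1/(dk^3)$. Otherwise $MR$ gives the additional term in (b).

For the randomized schedule,
$$\sum_{t\le\tau}pQ_t\lesssim(\rho^E+dL_w^2)^2k^2L^2\,4^\tau s_\tau .$$
Since $d\le L_x^2\rho^E$, $\Delta_{\min}\le2L$ and $s_\tau\le2d\log(2/\delta_\tau)$, this proves (a). Assumption 3.2 was not used for this schedule.

For the original schedule, $\lceil z\rceil\le z+1$ and $D\ge1$ give
$$\sum_{t\le\tau}pQ_t\lesssim\tau Md+\tau(\rho^E)^2dk^4L^4D\max_{t\le\tau}\Lambda_t ,$$
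which proves (b).

Finally, (T4) applied to the vectors $B^\top x$ gives $\rho_m^*\le4k/\Delta_{\min}^2$. ∎

## C Proofs for Algorithm C-DouExpDes

*Proof of Theorem 5.1.* The algorithm takes $p+2pQ+MN$ samples, which is within the stated bound. It remains to prove correctness.

In this proof, constants may depend on $L_\phi$ and $L_w$. Put $\ell=\log(10Md|\mathcal A|QN/\delta)$ and choose $\Lambda\ge C\ell^2$ with $C$ large. A polylogarithmic choice exists because $\ell$ depends only logarithmically on $\Lambda$. Taking traces gives $\nu\le L_\phi^2/d$, so $p$ is large enough for rounding and $Q\ge d+\ell$. Each of the four steps below fails with probability at most $\delta/4$, including its union bounds.

**Batch planning.** Consider an average of $p$ independent matrices $\phi\phi^\top$. Its Frobenius distance from its mean has expectation at most $L_\phi^2/\sqrt p$. Changing one summand changes this distance by at most $2L_\phi^2/p$. By (T5), all the $\hat C_a$ and all $2Q$ normalized batch Gram matrices are within $O(\sqrt{\ell/p})\le\nu/4$ of their means. For the Gram matrices, the means are taken given the batch.

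The optimal empirical design thus has least eigenvalue at least $3\nu/4$. After rounding, $\frac1p\sum_i\hat C_{\bar a_i}\succeq\frac{3\nu}{4(1+\zeta)}I$. So every normalized batch Gram matrix has least eigenvalue at least
$$\frac{3\nu}{4(1+\zeta)}-\frac\nu4-\frac\nu4\ge\frac\nu6 .$$

**Subspace recovery.** Condition on these contexts. Given their task, $\tilde\theta_j$ and $\tilde\theta_j'$ are independent and unbiased. Their errors have sub-Gaussian variance proxy at most $6/(p\nu)\lesssim1$. Lemma B.1 applies to $Y_j=\tilde\theta_j\tilde\theta_j'^\top$ with $K\lesssim1$, for either kind of task list. Hence
$$\alpha\lesssim k\sqrt{d\ell/Q}\lesssim\frac\varepsilon k\sqrt{\ell/\Lambda}.$$

**Regression.** Fix a task, and put $w=\hat B^\top\theta_m$ and $G=G_N$. Let $F$ have rows $f_t^\top$. The reward vector is $Fw+b+\eta$, where $\eta$ is the noise and $|b_t|\le L_\phi L_w\alpha$. Thus
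$$G^{1/2}(\hat w-w)=G^{-1/2}F^\top(\eta+b)-\gamma G^{-1/2}w,\qquad\|G^{-1/2}F^\top\|\le1 .$$
The actions in step 3 do not depend on the rewards in that step. Given $\hat B$ and the contexts, each of the $k$ coordinates of $G^{-1/2}F^\top\eta$ is therefore 1-sub-Gaussian. So, for all tasks,
$$\|G^{1/2}(\hat w-w)\|\lesssim\sqrt{k\ell}+\alpha\sqrt N+\sqrt\gamma .$$

**Remaining uncertainty.** Let $X_t=\|f_t\|^2_{G_{t-1}^{-1}}\in[0,L_\phi^2]$. Its conditional mean given the past is $u_t=\mathbb E_s\max_a\|f(s,a)\|^2_{G_{t-1}^{-1}}$, which is nonincreasing in $t$. Since $\det G_t=(1+X_t)\det G_{t-1}$,
$$\sum_tX_t\lesssim\sum_t\log(1+X_t)\le k\log(1+NL_\phi^2)\lesssim k\ell .$$
The inequality $e^{-z}\le1-z/2$ on $[0,1]$ and iterated conditioning give $\mathbb E\exp\big(\sum_t(u_t/2-X_t)/L_\phi^2\big)\le1$. By Markov's inequality, $Nu_{N+1}\le\sum_{t\le N}u_t\lesssim k\ell$ for all tasks.

Combining these bounds by Cauchy–Schwarz,
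$$\mathbb E_s\max_a\big|\phi(s,a)^\top(\hat B\hat w-\theta_m)\big|\lesssim\sqrt{\frac{k\ell}N}\big(\sqrt{k\ell}+\alpha\sqrt N+\sqrt\gamma\big)+\alpha\lesssim\frac{\varepsilon\ell}{\sqrt\Lambda}.$$
For large $C$ the left side is at most $\varepsilon/2$. The greedy policy loses at most twice this amount. ∎

## D Technical Tools

Facts (T1)–(T3) are in Vershynin (2018, Sections 2.5–2.8, 4.2 and 4.4). The norms $\psi_2$ and $\psi_1$ are the usual sub-Gaussian and sub-exponential norms.

**(T1) Sub-Gaussian variables.** If the $\eta_j$ are independent, centered and 1-sub-Gaussian, then $\sum_ja_j\eta_j$ is $\|a\|$-sub-Gaussian. Its $\psi_2$ norm is $\lesssim\|a\|$, and its absolute value exceeds $b$ with probability at most $2e^{-b^2/(2\|a\|^2)}$. Any two sub-Gaussian variables, independent or not, satisfy $\|XY-\mathbb EXY\|_{\psi_1}\lesssim\|X\|_{\psi_2}\|Y\|_{\psi_2}$.

**(T2) Scalar Bernstein inequality.** There is an absolute constant $C$ with the following property. If $W_1,\dots,W_Q$ are independent and centered, $\|W_j\|_{\psi_1}\le K$ and $0<s\le Q$, then
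$$\Pr\Big[\Big|\frac1Q\sum_jW_j\Big|>CK\sqrt{s/Q}\Big]\le2e^{-6s}.$$

**(T3) Nets.** There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|E\|\le2\max_{u,v\in\mathcal N}|u^\top Ev|$ for every $d\times d$ matrix $E$.

**(T4) Kiefer–Wolfowitz (1960).** For a finite family $(f_x)$ spanning $\mathbb R^k$, some design has $A=\sum_x\lambda(x)f_xf_x^\top$ with $\|f_x\|_{A^{-1}}^2\le k$ for all $x$. Consequently $\|f_x-f_{x'}\|^2_{A^{-1}}\le4k$. To see this, maximize $\log\det A$. Its derivative toward the point mass at $x$ is $\|f_x\|^2_{A^{-1}}-k$, which must be nonpositive.

**(T5) Bounded differences (McDiarmid, 1989).** Suppose a function of $p$ independent variables changes by at most $c$ when one variable changes. Then it exceeds its mean by more than $b$ with probability at most $e^{-2b^2/(pc^2)}$. This fact is used only in Appendix C.
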